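# A Short Proof of Ye's Bound for the von Neumann Economic Growth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ and $B$ be nonnegative rational $m\times n$ matrices of binary length $L$, where $A$ has no zero column, and let

$$\gamma^*:=\max\{\gamma \mid By\ge\gamma Ay \text{ for some } y\ge 0,\ y\neq 0\}.$$

Ye showed that an interior-point method finds $\gamma^*$ to within $2^{-t}$, in exact arithmetic, by solving $O((m+n)(L+\min(m,n)t))$ linear systems of order $m+n$. His proof uses two further conditions on the data and the inequality $\gamma^*\le 2^t$. We give a short, self-contained proof of the bound without these three hypotheses. It uses a different algorithm and involves no analytic centers, no convergence theory for Newton's method and no determinants. The same ideas give a short proof of Ye's theorem for his own algorithm, under his hypotheses.

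**Key words:** von Neumann growth model, linear inequalities, potential function, interior-point algorithms

**AMS subject classification:** 68Q25, 90C32, 90C51, 91B62

## 1 Introduction

The von Neumann economic growth problem asks for

$$\gamma^*:=\max\{\gamma \mid By\ge\gamma Ay \text{ for some } y\ge 0,\ y\neq 0\},$$

where $A=(a_{ij})$ and $B=(b_{ij})$ are nonnegative rational $m\times n$ matrices of total binary length $L$. We assume throughout that

(A1) every column of $A$ has a positive entry.

Then $0\le\gamma^*<\infty$. Rows are goods and columns are processes. Run at intensities $y$, the economy consumes $Ay$ and produces $By$, so $\gamma^*$ is the largest factor by which it can expand in each period (see Gale [6] and Kemeny et al. [7]).

Bisection approximates $\gamma^*$ in polynomial time, at the price of one linear program per step. Ye [15] (see also [16]) gave a direct interior-point algorithm. He analyzed it under two more assumptions, whose labels we keep:

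(A2) every row of $B$ has a positive entry;

(A4) some $y^*\ge0$ satisfies $By^*\ge\gamma^*Ay^*$ and $(A+B)y^*>0$.

His (A3) is irreducibility, which implies (A4). Put

$$N=m+n,\qquad d=\min(m,n),$$

and let $t$ be a positive integer. Ye's main result [15, Theorem 11] is that, under (A1), (A2), (A4) and $\gamma^*\le2^t$, his algorithm finds $\gamma^*$ to within $2^{-t}$ in $O(N(L+dt))$ iterations, each solving $N$ linear equations. Polynomial interior-point methods for wider classes of fractional problems are due to Freund and Jarre [4], Nesterov and Nemirovskii [12] and Nemirovskii [10, 11]; see also Boyd and El Ghaoui [1]. The method of [11] needs no initial centering phase.

Ye's proof follows the analytic centers of the shrinking sets $\{y\ge0:\ e^Ty=1,\ By\ge\gamma Ay\}$, where $e$ is the all-ones vector. It shows that these sets have interior points, and bounds their max-potential from below through basic feasible solutions. It then uses the quadratic convergence of Newton's method, the proximity of consecutive centers, a comparison of approximate with exact centers, and a separate initialization procedure.

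We use instead a set that grows. Give the economy one free unit of each good, so that the constraint becomes $By+e\ge\gamma Ay$, and let $\gamma$ approach $\gamma^*$ from above. The proof consists of three facts.

1. A very large solution of this system becomes a true growth plan for the factor $\gamma-2^{-t}$ once some processes are shut down (Lemma 1).
2. One least-squares problem either increases the product of all variables and slacks by a constant factor, or supplies prices for the goods (Lemma 2).
3. Those prices justify a smaller $\gamma$, and this also increases the product by a constant factor (Lemma 3).

So the product rises until the first fact applies. This gives the bound $O(N(L+dt))$ under (A1) alone, for every $t$ (Theorem 4), and the proof is complete at the end of Section 4. Section 5 applies the same ideas to Ye's own algorithm and proves his theorem under his hypotheses (Theorem 8). Neither proof quotes an outside result. As in [15], we count iterations in exact arithmetic and do not estimate the bit length of the iterates.

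Several ingredients are borrowed. The alternative in Lemma 2 is the usual one in potential-reduction methods for linear programming (Ye [14], Freund [3]), and its ascent step is a damped Newton centering step (cf. Vaidya [13]). Resetting $\gamma$ to the worst ratio is the update of Crouzeix et al. [2]. Approaching $\gamma^*$ from above is suggested in [15, Section 6], and the idea of moving $\gamma$ far enough to change a potential by a constant is also Ye's. A deletion process resembling that of Lemma 1, triggered by zero rows, appears in Friedland [5, Section 2], where it decides whether a Collatz–Wielandt quotient is finite. To our knowledge, the quantitative Lemma 1 and the resulting proofs are new.

## 2 Large Solutions of a Subsidized System

Write $a_i$ and $b_i$ for the $i$th rows of $A$ and $B$. Let $L_i$ be the total length of their entries, so that $\sum_iL_i\le L$. A rational $c\ge0$ of binary length $\ell$ satisfies $1+c\le2^\ell$, and also $1/c\le2^\ell$ if $c>0$. Multiplying such inequalities gives

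$$\frac{1+\sum_k b_{ik}}{a_{ij}}\le 2^{L_i}\qquad\text{whenever } a_{ij}>0. \tag{1}$$

In the same way, the entries of $A$ and $B$ sum to at most $2^L-1$, each nonzero entry is at least $2^{-L}$, and $(B^Te)_j/(A^Te)_j\le2^L$ for all $j$. Also $N\le2^L$.

The subsidized system at level $\gamma$ is

$$(\gamma A-B)y+s=e,\qquad (y,s)\ge0. \tag{2}$$

The next lemma is the source of both the $L$ and the $\min(m,n)$ in the complexity bound.

**Lemma 1.** *Let $\gamma\ge0$ and $0<\varepsilon\le1$. Suppose that $y\ge0$ satisfies $\gamma Ay\le By+e$ and has a component larger than $2^L\varepsilon^{-d}$. Then setting some components of $y$ to zero gives a vector $y'\ne0$ with $By'\ge(\gamma-\varepsilon)Ay'$. In particular, $\gamma-\varepsilon\le\gamma^*$.*

**Proof.** Start with $y'=y$ and $R=1$. We delete components of $y'$ in rounds, maintaining $y-y'\le Re$. Suppose that some row $i$ is violated, that is, $b_iy'<(\gamma-\varepsilon)a_iy'$. Then

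$$\varepsilon\,a_iy'<\gamma a_iy'-b_iy'\le(\gamma a_iy-b_iy)+b_i(y-y')\le\Big(1+\sum_kb_{ik}\Big)R .$$

By (1), $y'_j\le 2^{L_i}R/\varepsilon$ for every $j$ with $a_{ij}>0$. Set all these components to zero, and replace $R$ by $2^{L_i}R/\varepsilon$.

Since $b_iy'\ge0$, the violation implies $a_iy'\neq0$, so the round deletes at least one positive component. Afterwards $a_iy'=0$, so row $i$ is never violated again. Each round thus uses up a row and a column, and there are at most $d$ rounds. At the end no row is violated and $R\le2^L\varepsilon^{-d}$. Hence the largest component of $y$ has survived. $\square$

## 3 Technical Results

Products and quotients of vectors are componentwise, $Y=\mathrm{Diag}(y)$ and likewise for $X$ and $S$, and $\|\cdot\|$ is the Euclidean norm. The potential of a positive vector $u$ is

$$\phi(u)=\sum_i\log u_i .$$

We use two elementary inequalities. First, $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Second,

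$$\prod_i(1+\xi_i)\ge1+\sum_i\xi_i \tag{3}$$

if the $\xi_i$ are all nonnegative or all lie in $[-1,0]$.

Let $H$ be any real matrix, and let $u=(y,s)>0$ satisfy $Hy+s=h$. Define $x$, $w$ and $g$ by

$$(HY^2H^T+S^2)\,x=h,\qquad w=(H^Tx,\ x),\qquad g=e-uw. \tag{4}$$

The matrix in (4) is positive definite, and the system is the normal equation for minimizing $\|g\|$ over $x$.

**Lemma 2.** *If $\|g\|>1/3$, then $u^+=u\,\big(e+g/(6\|g\|)\big)$ is again a positive solution of $Hy+s=h$, and $\phi(u^+)\ge\phi(u)+1/36$.*

**Proof.** By (4),

$$[H\ \ I]\,(ug)=Hy+s-(HY^2H^T+S^2)x=0 .$$

So $u^+$ solves the equation, and it is clearly positive. Multiplying the identity by $x^T$ gives $(uw)^Tg=0$, that is, $e^Tg=\|g\|^2$. Therefore

$$\phi(u^+)-\phi(u)=\sum_i\log\Big(1+\frac{g_i}{6\|g\|}\Big)\ge\frac{\|g\|}{6}-\frac1{36}\ge\frac1{36}. \qquad\square$$

For prices $x>0$ we have $A^Tx>0$ by (A1), and we put

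$$\rho(x)=\max_j\frac{(B^Tx)_j}{(A^Tx)_j}.$$

If $y$ is an optimal intensity vector, then $\gamma^*x^TAy\le x^TBy\le\rho(x)\,x^TAy$ and $x^TAy>0$. Hence

$$\gamma^*\le\rho(x). \tag{5}$$

**Lemma 3.** *Let $(y,s)>0$ solve (2), and take $H=\gamma A-B$ and $h=e$ in (4). If $\|g\|\le1/3$, then $x>0$ and $\gamma^+:=\rho(x)<\gamma$. With $s^+=s+(\gamma-\gamma^+)Ay$, the vector $(y,s^+)$ is a positive solution of (2) at level $\gamma^+$, and*

$$\phi(y,s^+)\ge\phi(y,s)+\log(3/2).$$

**Proof.** Put $z=(\gamma A-B)^Tx$. All products $y_jz_j$ and $s_ix_i$ lie in $[2/3,4/3]$, so $x>0$, $z>0$ and

$$\Delta:=\gamma-\gamma^+=\min_j\frac{z_j}{(A^Tx)_j}>0 .$$

Thus $s^+\ge s$, and (2) holds at level $\gamma^+$ by substitution. For the minimizing index $j$,

$$\Delta\,x^TAy\ge\Delta\,(A^Tx)_j\,y_j=z_jy_j\ge2/3 .$$

Using (3) and $1/s_i\ge\frac34x_i$, we get

$$\prod_i\frac{s_i^+}{s_i}\ge1+\Delta\sum_i\frac{a_iy}{s_i}\ge1+\frac34\,\Delta\,x^TAy\ge\frac32 . \qquad\square$$

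## 4 Algorithm Without Centers

**Algorithm 1.**

*Step 0.* Set $\gamma=2^L$, $y=2^{-2L}e$ and $s=e-(\gamma A-B)y$.

*Step 1.* Solve (4) with $H=\gamma A-B$ and $h=e$. If $\|g\|>1/3$, update $(y,s)$ as in Lemma 2. Otherwise update $\gamma$ and $s$ as in Lemma 3.

*Step 2.* If $\max_jy_j\le2^{L+dt}$, go to Step 1. Otherwise return $\bar\gamma=\gamma-2^{-t}$, together with the vector $y'$ that Lemma 1 produces for $\varepsilon=2^{-t}$.

**Theorem 4.** *Assume (A1), and let $t$ be any positive integer. Algorithm 1 stops after $O((m+n)(L+\min(m,n)t))$ iterations, each of which solves one system of $m$ linear equations. Its output satisfies*

$$\gamma^*-2^{-t}\le\bar\gamma\le\gamma^*,\qquad By'\ge\bar\gamma Ay',\qquad y'\ge0,\quad y'\ne0 .$$

**Proof.** Initially $\gamma\ge\rho(e)$ and $s\ge2^{-L}e$, so $\phi(y,s)\ge-2NL\log2$. By Lemmas 2 and 3, $(y,s)$ remains a positive solution of (2), and $\phi$ rises by at least $1/36$ in every iteration. By (5), we always have $\gamma\ge\gamma^*\ge0$.

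If the algorithm does not stop at iteration $k$, then $y\le2^{L+dt}e$ and $s\le e+By\le2^{2L+dt}e$. Comparing this with the initial potential gives

$$k/36\le N(4L+dt)\log2 ,$$

which is the iteration bound. When the algorithm stops, Lemma 1 gives $y'$ and $\bar\gamma\le\gamma^*$, while $\gamma\ge\gamma^*$ gives $\bar\gamma\ge\gamma^*-2^{-t}$. $\square$

## 5 Algorithm Using Approximate Centers

We now treat Algorithm 2 of [15], with Ye's constants $\delta=1/12$ and $\beta=1/(4\sqrt2)$. Its iterates are positive vectors $u=(x,z)$ and $w=(s,y)$ with

$$(B-\gamma A)^Tx+z=Ne,\qquad s=(B-\gamma A)y. \tag{6}$$

Any two vectors satisfying (6) obey

$$u^Tw=N\,e^Ty. \tag{7}$$

We call $(u,w)$ a *centered pair* for $\gamma$ if it is positive, satisfies (6) and $e^Ty=1$, and has $\|uw-e\|\le\delta$. A *Newton step* at level $\gamma$ adds to $(u,w)$ the solution of

$$w\,\Delta u+u\,\Delta w=e-uw,\qquad(B-\gamma A)^T\Delta x+\Delta z=0,\qquad\Delta s=(B-\gamma A)\Delta y. \tag{8}$$

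Eliminating $\Delta z$ and $\Delta s$ leaves $N$ equations. The constant in the stopping test is left unspecified in [15]. We take $T=CN(L+dt)$ with any fixed $C\ge10$.

**Algorithm 2 (Ye).**

*Step 0.* Set $\gamma=0$ and find a centered pair $(u,w)$.

*Step 1.* Put

$$\Delta\gamma=\frac{\beta}{\max\{\|XAy\|,\ \|YA^Tx\|\}},\qquad\bar u=(x,\ z+\Delta\gamma A^Tx),\qquad\bar w=(s-\Delta\gamma Ay,\ y).$$

Replace $\gamma$ by $\gamma+\Delta\gamma$. Obtain the new $(u,w)$ from $(\bar u,\bar w)$ by one Newton step at the new level.

*Step 2.* If $\phi(w)>-T$, go to Step 1. Otherwise return $\gamma$.

We follow $\phi(u)$ instead of $\phi(w)$. The first equation of (6) is a subsidized system for the transposed data, and its slack $z$ grows with $\gamma$, so the argument of Section 4 carries over. The proximity estimate in the next lemma is standard (Kojima et al. [8], Monteiro and Adler [9]); we include its proof.

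**Lemma 5.** *Let $u,w>0$ satisfy (6) and $\|uw-e\|\le1/3$. Then the Newton step is well defined, its result $(u^+,w^+)$ is a centered pair for $\gamma$, and $\phi(u^+)\ge\phi(u)+\log(11/12)$.*

**Proof.** Put $v=uw\ge\frac23e$, $p=\Delta u/u$ and $q=\Delta w/w$. The equations (8) give $v(p+q)=e-v$ and $\sum v_ip_iq_i=\Delta u^T\Delta w=0$. Hence

$$\sum_iv_i(p_i^2+q_i^2)=\sum_i\frac{(1-v_i)^2}{v_i}\le\frac16 .$$

With a zero right-hand side the same computation forces $p=q=0$, so the square system (8) is nonsingular. The display gives $|p_i|,|q_i|\le1/2$, so $u^+,w^+>0$, and (6) is preserved.

Next, $u^+w^+=e+vpq$, where $vpq$ has sum zero and $\ell_1$ norm at most $1/12$. By (7), $e^Ty^+=1$, so the new pair is centered. By (3), $\prod u_i^+w_i^+\ge11/12$. On the other hand $u^Tw^+=N$ by (7), so $\prod u_iw_i^+\le1$ by the arithmetic-geometric mean inequality. Dividing the two products gives the last claim. $\square$

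**Lemma 6.** *Step 1 takes a centered pair for $\gamma$ to a centered pair for $\gamma+\Delta\gamma$, and increases $\phi(u)$ by at least $\log(22/21)$.*

**Proof.** By (A1), $\Delta\gamma$ is well defined. The vectors $\bar u,\bar w$ satisfy (6) at the new level, and

$$\|\bar u\bar w-e\|\le\|uw-e\|+\Delta\gamma\,\|(XAy,\ YA^Tx)\|\le\delta+\sqrt2\beta=1/3 .$$

Since $\bar u>0$, it follows that $\bar w>0$, and Lemma 5 applies.

The nonnegative vectors $\Delta\gamma XAy$ and $\Delta\gamma YA^Tx$ both have sum $\Delta\gamma\,x^TAy$, and one of them has norm $\beta$. So $\Delta\gamma\,x^TAy\ge\beta$. Using (3) and $1/z_j\ge\frac{12}{13}y_j$, we get

$$\prod_i\frac{\bar u_i}{u_i}\ge1+\Delta\gamma\sum_j\frac{(A^Tx)_j}{z_j}\ge1+\frac{12}{13}\beta>\frac87 .$$

By Lemma 5, the whole step multiplies $\prod u_i$ by at least $\frac87\cdot\frac{11}{12}=\frac{22}{21}$. $\square$

**Lemma 7.** *Assume (A1), (A2), (A4) and $\gamma^*\le2^t$, and put $K=3L+10dt$. If $0\le\gamma<\gamma^*-2^{-t}$, then every $u=(x,z)\ge0$ with $(B-\gamma A)^Tx+z=Ne$ satisfies $u\le2^Ke$.*

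**Proof.** Put $\sigma=2^{-t-1}$, $\gamma'=\gamma+\sigma$ and $\mu=1/\gamma'-\sigma^3$. Since $\sigma\le\gamma'<\gamma^*-\sigma$ and $\gamma^*<1/\sigma$, we have $\mu>1/\gamma^*$. The vector $\tilde x=\sigma x/N$ satisfies

$$(1/\gamma')B^T\tilde x\le A^T\tilde x+e .$$

Suppose that some $\tilde x_i$ exceeds $2^L\sigma^{-3d}$. Lemma 1, with $(B^T,A^T,1/\gamma',\sigma^3)$ in place of $(A,B,\gamma,\varepsilon)$, gives a nonzero $x'\ge0$ with $A^Tx'\ge\mu B^Tx'$. For $y^*$ as in (A4),

$$x'^TAy^*\ge\mu\,x'^TBy^*\ge\mu\gamma^*\,x'^TAy^* .$$

As $\mu\gamma^*>1$, this forces $x'^TAy^*=x'^TBy^*=0$, contrary to $(A+B)y^*>0$.

Hence $x\le N2^L\sigma^{-3d-1}e$, and $z\le Ne+\gamma A^Tx\le N2^{2L}\sigma^{-3d-2}e$. Both bounds are at most $2^Ke$. $\square$

**Theorem 8 (Ye).** *Assume (A1), (A2), (A4) and $\gamma^*\le2^t$. Algorithm 2 stops after $O((m+n)(L+\min(m,n)t))$ iterations, including those needed for Step 0, and each iteration solves one system of at most $m+n$ linear equations. The returned $\gamma$ satisfies*

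$$\gamma^*-2^{-t}\le\gamma<\gamma^* .$$

**Proof.** For Step 0, apply Lemma 2 repeatedly to the equation $B^Tx+z=Ne$, starting from $x=2^{-L}e$, where $z\ge e$. By (A2), every nonnegative solution has all components at most $N2^L$. So after $O(NL)$ steps, (4) yields a vector $w=(By,y)$ with $\|uw-e\|\le1/3$. This $w$ is positive, and one Newton step gives a centered pair by Lemma 5.

By Lemma 6, all iterates $(u^k,w^k)$ are centered, and $\phi(u^k)\ge\phi(u^0)+k\log(22/21)$. Every centered pair satisfies $|\phi(u)+\phi(w)|\le N/10$. Also $w^0\le2^Le$, because $e^Ty^0=1$. Therefore

$$\phi(w^k)\le NL+N/5-k\log(22/21),$$

and the algorithm stops after $O(T)$ iterations.

At that point $\phi(u)\ge T-N/10>NK\log2$, since $T\ge NK$. So some component of $u$ exceeds $2^K$, and Lemma 7 gives $\gamma\ge\gamma^*-2^{-t}$. Finally, $y>0$ and $(B-\gamma A)y>0$, so $y$ also sustains a slightly larger growth factor. Hence $\gamma<\gamma^*$. $\square$

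## 6 Further Remarks

The hypothesis $\gamma^*\le2^t$, stated in [15, Section 1 and Lemma 3], cannot be dropped from Theorem 8. Take $m=n$, $t=1$ and $\ell=n^2$, and choose $A$ and $B$ so that the slacks in (6) are

$$s_i=y_i-\gamma y_{i+1}\quad(i<n),\qquad s_n=(2^\ell-\gamma)y_1 .$$

Then (A1), (A2) and (A4) hold, $\gamma^*=2^\ell$, $L=O(n^2)$ and $T=O(n^3)$. Each step has

$$\Delta\gamma\le\frac{\beta}{x_ny_1}=\frac{\beta(\gamma^*-\gamma)}{x_ns_n}<\frac{\gamma^*-\gamma}{2},$$

so the first iterate with $\gamma\ge\gamma^*/2$ has $\gamma<3\gamma^*/4$. At this iterate $y_j\le\gamma^{1-j}$ for all $j$, which gives $\phi(w)\le-\Omega(n^4)$. For large $n$, Algorithm 2 therefore stops with $\gamma<3\gamma^*/4$. Algorithm 1 avoids this difficulty because the threshold in Lemma 1 does not depend on $\gamma$.

Rationality of the data was used only through the bounds on magnitudes at the start of Section 2. Both theorems therefore hold for nonnegative real data, if the length of an entry $c$ is taken to be the least positive integer $\ell$ such that $1+c\le2^\ell$ and, when $c>0$, also $1/c\le2^\ell$.
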